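\documentclass{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title[Sensitivity versus Imitation of Feedback]{Sensitivity versus Open-Loop Imitation of Small Feedback for Coupled Evolution Inclusions with Smooth State-Dependent Constraints}
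\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study robust control of a semilinear evolution inclusion coupled to a state-dependent sweeping process in $\R^n$, $n\ge2$. The constraint $C(u)$ is a known, smooth, positively curved convex body whose support points depend smoothly and contractively on the state. The control is an unconstrained open-loop signal added to the sweeping equation. First, we prove that exactly one of two cases occurs. Either the sweeping process is nonexpansive in some norm, or there is $\rho>0$ such that open-loop controls imitate every continuous memoryless feedback law that depends only on time and on the drift of the sweeping equation, and whose values at each time differ by at most $\rho$. The imitation holds in $L^1$, uniformly over any compact family of scenarios. Second, we show that for $n\ge3$ the nonexpansive case occurs precisely when a change of inner product removes the state dependence, and that for $C(u)=K+Pu$ it occurs precisely when $P$ is symmetric. Third, in the other case, the open-loop min--max and Hurwicz values without control cost are no larger than those of any such Lipschitz feedback. If, in addition, the drift determines the parameter and the scenario problems have a continuous family of optimal inputs, then min--max equals max--min on all sufficiently small uncertainty sets.
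\end{abstract}

\maketitle

\section{Introduction}\label{s1}

We ask how much an open-loop control can achieve against uncertainty when it acts through a state-dependent sweeping process. Throughout, $E$ is a real separable Hilbert space, $I:=[0,b]$ with $b>0$, $n\ge2$, and $\mathcal P$ is a compact metric space of uncertain parameters.

\begin{problem}\label{p1}
Given $\zeta\in\mathcal P$ and $w\in L^\infty(I,\R^n)$, find $x:I\to E$ and $u:I\to\R^n$ such that
\begin{equation}\label{e1.1}
\left\{\begin{aligned}
\dot x(t)&\in A_\zeta x(t)+F(t,x(t),u(t),\zeta), & x(0)&=x_0(\zeta),\\
\dot u(t)&\in -N_{C(u(t))}(u(t))+G(t,x(t),u(t),\zeta)+w(t), & u(0)&=u_0(\zeta).
\end{aligned}\right.
\end{equation}
\end{problem}

This is the sweeping case of the coupled system of Du, Mordukhovich, and Zeng \cite{DMZ}, with a known autonomous constraint. We place the control in the second line; Remark~\ref{r6.1} moves it to the first line, where it appears in \cite{DMZ}. That paper establishes the existence of controls that are optimal for the worst-case and Hurwicz criteria. It leaves open how good an open-loop control can be. The natural standard of comparison is a controller that takes measurements and sets $u$ accordingly.

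\begin{problem}\label{p2}
Given $\zeta\in\mathcal P$ and a feedback law $\kappa$, find $(x,u)$ such that
\[
\dot x(t)\in A_\zeta x(t)+F(t,x(t),u(t),\zeta),\qquad u(t)=\kappa(t,x(t),\zeta),\qquad x(0)=x_0(\zeta).
\]
\end{problem}

The signal $w$ is chosen before the parameter and the selection of $F$ are known, so one expects Problem~\ref{p2} to perform better. We show that, for smooth constraints and feedback of small amplitude, state dependence can remove this advantage. A suitable $w$ makes the sweeping process measure its own drift, evaluate the feedback law, and move to the prescribed value.

\subsection{Motivating Problem Classes}

Let $\mathcal S_\zeta(w)$ and $\mathcal S_\zeta(\kappa)$ be the solution sets of the two problems, and put
\[
\mathcal J(x,u,\zeta):=\int_0^b\ell(t,x(t),u(t),\zeta)\,dt+\varphi(x(b),\zeta).
\]

\subsubsection{Robust and Hurwicz Criteria}
As in \cite{DMZ}, let $m_\zeta(w)$ be the infimum of $\mathcal J$ over $\mathcal S_\zeta(w)$, and for $\alpha\in[0,1]$ set
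\[
\mathcal H_\alpha(w):=\alpha\inf_{\zeta\in\mathcal P}m_\zeta(w)+(1-\alpha)\sup_{\zeta\in\mathcal P}m_\zeta(w).
\]
The case $\alpha=0$ is min--max control. We study $\inf_w\mathcal H_\alpha(w)$, which is the limit of the optimal values as control bounds are relaxed and a quadratic control penalty tends to zero.

\subsubsection{Adversarial Disturbances}
If the selections of $F$ represent disturbances, the relevant criterion is
\[
\mathcal F(w):=\sup\{\mathcal J(x,u,\zeta)\mid \zeta\in\mathcal P,\ (x,u)\in\mathcal S_\zeta(w)\}.
\]
The closed-loop quantities $m_\zeta(\kappa)$, $\mathcal H_\alpha(\kappa)$, and $\mathcal F(\kappa)$ are defined in the same way.

\subsection{Related Work and Gaps}

For Moreau's convex sweeping process \cite{Moreau}, monotonicity gives a sensitivity estimate that does not involve the control. Existence in the state-dependent case is due to Kunze and Monteiro Marques \cite{KMM}, and well-posedness for smooth constraints to Brokate, Krej\v c\'\i, and Schnabel \cite{BKS}. Such a process is an obliquely reflected equation. The standard estimate for these equations, which goes back to Lions and Sznitman \cite{LS}, has a constant that grows with the control.

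\smallskip\noindent\textit{Sensitivity.} For polyhedral reflection problems, uniform Lipschitz estimates were related to invariant convex bodies and products of oblique projections by Dupuis and Ishii \cite{DI}, Dupuis and Ramanan \cite{DR}, and Krej\v c\'\i\ and Vladimirov \cite{KV}. Section~\ref{s4} follows this idea and uses the norm of Rota and Strang \cite{RS}. Small nonsymmetric couplings are known to cause instability, as in Ballard's example for Coulomb friction \cite{Ballard}. Our subject is what becomes achievable when no invariant norm exists.

\smallskip\noindent\textit{Robust and ensemble control.} Vinter \cite{Vinter} and Scagliotti \cite{Scagliotti} treat optimality conditions and scenario approximation for min--max control of differential equations. Agrachev, Baryshnikov, and Sarychev \cite{ABS} steer parameterized families with one input by means of Lie brackets. Simultaneous control of many states is studied for neural equations in \cite{CLLS,RBZ}, and control of evolving sets is related to sweeping processes in \cite{BMN}. The treatment of one extreme point at a time in Lemma~\ref{l5.2} is in the spirit of \cite{RBZ}.

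\smallskip\noindent\textit{Open-loop substitutes for feedback.} Fast oscillations produce feedback-like effects in vibrational control \cite{Meerkov} and extremum seeking \cite{DSEJ}. These rely on nonconstant control vector fields, whereas in \eqref{e1.1} the control merely translates the state. Walls are used to reduce uncertainty without sensors by Erdmann and Mason \cite{EM}, and our reset step is of that kind. We are not aware of an earlier result on imitation of general feedback laws by a sweeping process, or on the constraints that permit it.

\subsection{Contributions}

All results assume the smoothness, curvature, and contraction hypothesis $H(C)$ of Section~\ref{s3}. The control acts on every component of $u$ and is subject to no bound.
\begin{itemize}
\item We prove that either the sweeping process is nonexpansive in some norm, or open-loop controls imitate in $L^1$ every continuous memoryless function of the drift whose oscillation at each time is at most $\rho$ (Theorem~\ref{t5.2}). The number $\rho>0$ depends only on the constraint. It is independent of the law, the accuracy, and the compact family of scenarios.
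\item We identify the nonexpansive case for $n\ge3$: the process is then a Moreau process for a fixed convex set in another inner product. For $C(u)=K+Pu$ and $n\ge2$, this case occurs exactly when $P=P^\top$.
\item In the other case, under the remaining hypotheses of Section~\ref{s3}, we show that open-loop solution sets approximate the closed-loop solution sets of all such Lipschitz laws (Theorem~\ref{t6.1}). If the drift determines the parameter and optimal inputs can be chosen continuously, we obtain the exact Hurwicz value and a minimax equality on small uncertainty sets, without convexity of the cost (Theorem~\ref{t6.2}).
\item We exhibit an unstable plant with small uncertainty whose worst-case open-loop terminal error has infimum zero for nonsymmetric $P$, and grows exponentially with the horizon for symmetric $P$ (Example~\ref{ex7.2}).
\end{itemize}

\subsection{Notation}

The Euclidean norm, closed unit ball, and unit sphere of $\R^n$ are $|\cdot|$, $\B$, and $\Sp$, and $\mathrm{Id}$ is the identity matrix. We write $N_D$ for the normal cone of a convex set $D$, $\proj_D$ for the metric projection, and $d_{\mathcal H}$ for the Hausdorff distance. The letter $c$ denotes positive constants that may change from line to line. Inclusions for $x$ are understood in the mild sense.

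\subsection{Outline of the paper}

Section~\ref{s2} states the cited tools, and Section~\ref{s3} contains the hypotheses and basic estimates. Section~\ref{s4} treats the nonexpansive case. Section~\ref{s5} constructs the imitating controls and proves the main theorem. Robust control is considered in Section~\ref{s6}, examples in Section~\ref{s7}, and open questions in Section~\ref{s8}.

\section{Preliminaries}\label{s2}

Apart from textbook facts, we use three known results.

\begin{lemma}[\cite{KMM}]\label{l2.1}
Let $D(t,v)\subset\R^n$ be nonempty closed convex sets with
$d_{\mathcal H}(D(t,v),D(t',v'))\le c|t-t'|+\lambda|v-v'|$, where $\lambda<1$. If $v_0\in D(0,v_0)$, then $-\dot v\in N_{D(t,v)}(v)$, $v(0)=v_0$, has a Lipschitz solution on $I$.
\end{lemma}

The next statement is the hyperplane form of the Blaschke--Kakutani theorem.

\begin{lemma}[\cite{Amir,James}]\label{l2.2}
Let $n\ge3$. If every linear hyperplane of $(\R^n,\|\cdot\|_*)$ is the range of a projection of norm one, then $\|\cdot\|_*$ comes from an inner product.
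\end{lemma}

\begin{lemma}[\cite{BHV}]\label{l2.3}
If $T$ is a $C_0$-semigroup on $E$ with $T(t)$ compact for $t>0$, then $f\mapsto\int_0^{\cdot}T(\cdot-s)f(s)\,ds$ maps bounded subsets of $L^\infty(I,E)$ to relatively compact subsets of $C(I,E)$.
\end{lemma}

\section{Assumptions and Preliminary Results}\label{s3}

\subsection{Standing Assumptions}

Let $\Omega:=\{u\in\R^n\mid u\in C(u)\}$. Sections~\ref{s4} and~\ref{s5} use only the first of the following hypotheses.

\begin{itemize}
\item[$H(C)$] Each $C(u)$ is a compact convex set. Its support function $h(u,a):=\max_{v\in C(u)}\ip av$ is of class $C^\infty$ on $\R^n\times(\R^n\setminus\{0\})$, and:
\begin{enumerate}[{\rm (i)}]
\item $D_a^2h(u,a)$ is positive definite on $a^\perp$;
\item the support point $\chi(u,a):=\nabla_ah(u,a)$ satisfies $|\chi(u,a)-\chi(u',a)|\le\lambda|u-u'|$ for a constant $\lambda<1$.
\end{enumerate}
\item[$H(A)$] Each $A_\zeta$ generates a $C_0$-semigroup $T_\zeta$ that is compact for $t>0$. The map $(t,\zeta)\mapsto T_\zeta(t)$ is strongly continuous on $I\times\mathcal P$ and norm continuous on $(0,b]\times\mathcal P$.
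\item[$H(F)$] The values of $F$ are nonempty, closed, convex, and bounded. The map $F$ is measurable in $t$ and uniformly $d_{\mathcal H}$-Lipschitz in $(x,u)$, and the sets $F(t,0,0,\zeta)$ are uniformly bounded.
\item[$H(G)$] The map $G$ is single-valued, continuous, and uniformly Lipschitz in $(x,u)$.
\item[$H(0)$] The maps $x_0$, $\ell$, and $\varphi$ are continuous, and $u_0(\zeta)\in\Omega$.
\end{itemize}

Condition (i) says that $C(u)$ is a smooth convex body with positive curvature. Condition (ii) implies the usual requirement $d_{\mathcal H}(C(u),C(u'))\le\lambda|u-u'|$, and is equivalent to it when $C(u)=K+\Phi(u)$.

\subsection{The Sweeping Equation}

Put $\mathsf n(u,a):=a-\nabla_uh(u,a)$ and $\mathsf n(u,0):=0$. This map is positively homogeneous in $a$. By (ii), $a\mapsto\nabla_uh(u,a)$ is $\lambda$-Lipschitz, so
\begin{equation}\label{e3.1}
\ip{\mathsf n(u,a)-\mathsf n(u,a')}{a-a'}\ge(1-\lambda)|a-a'|^2\qquad(a,a'\in\R^n).
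\end{equation}
For $a\in\Sp$, let $z(a)$ be the fixed point of the contraction $\chi(\cdot,a)$, and set
\[
\nu(a):=\frac{\mathsf n(z(a),a)}{\ip{\mathsf n(z(a),a)}a},\qquad \nu_*:=\max_{a\in\Sp}|\nu(a)|.
\]
Thus $\ip{\nu(a)}a=1$.

\begin{lemma}\label{l3.1}
Under $H(C)$, the set $\Omega$ is the closure of a bounded connected open set with smooth boundary. The map $z:\Sp\to\partial\Omega$ is a diffeomorphism, and $\nu(a)$ is an outer normal to $\Omega$ at $z(a)$. The cone $N_{C(u)}(u)$ equals $\{0\}$ for $u\in\inte\Omega$ and $\R_+a$ for $u=z(a)$.
\end{lemma}

\begin{proof}
We have $\Omega=\{\psi\le0\}$, where $\psi(u):=\max_{a\in\Sp}\{\ip au-h(u,a)\}$. Moreover, $\psi(u)=0$ exactly when $u\in\partial C(u)$, that is, when $u=z(a)$ for some $a$. At such a point the maximizer $a$ is unique and nondegenerate by (i). Hence the maximizer and $\psi$ are smooth nearby, and $\nabla\psi(z(a))=\mathsf n(z(a),a)\ne0$. The map $z$ is smooth by the implicit function theorem, and the maximizer is its inverse. For $u\in\Omega$ we have $|u|\le\max_{a\in\Sp}h(0,a)+\lambda|u|$, so $\Omega$ is bounded. Its interior is connected because its boundary is a connected hypersurface. The formula for the normal cone follows from the smoothness of $C(u)$.
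\end{proof}

Maximizing a linear function over $\Omega$ shows that every direction occurs among the vectors $\nu(a)$. We write $d:=z^{-1}$ and consider absolutely continuous solutions of
\begin{equation}\label{e3.2}
\dot u\in-N_{C(u)}(u)+f(t),\qquad u(0)\in\Omega.
\end{equation}
Thus $\dot u=f-\mu\,d(u)$, where $\mu\ge0$ and the last term is absent in $\inte\Omega$. At almost every time with $u\in\partial\Omega$, the velocity is tangent to $\partial\Omega$, so $\mu=\ip{\nu(d(u))}f$. In particular, $\mu+|\dot u|\le c|f|$.

\begin{lemma}\label{l3.2}
Assume $H(C)$. For $f\in L^\infty(I,\R^n)$ and each initial state, \eqref{e3.2} has a unique solution. Solutions $u,u'$ with inputs $f,f'$ satisfy
\begin{equation}\label{e3.3}
|u(t)-u'(t)|\le c\exp\Bigl(c\int_0^t(|f|+|f'|)\Bigr)\Bigl(|u(0)-u'(0)|+\int_0^t|f-f'|\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
For existence, apply Lemma~\ref{l2.1} to $D(t,v):=C(v+\int_0^tf)-\int_0^tf$. For the estimate we use a variable metric, as in \cite{LS}. The matrices $S(z(a)):=\nu(a)\nu(a)^\top+\mathrm{Id}-aa^\top$ are positive definite and send $a$ to $\nu(a)$. Extend them to a smooth positive definite field on $\Omega$. Smoothness of $\partial\Omega$ gives $\ip{\nu(a)}{z(a)-v}\ge-c|z(a)-v|^2$ for $v\in\Omega$. With $\Delta:=u-u'$, it follows that
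\[
\frac{d}{dt}\ip{S(u)\Delta}\Delta\le c(|\dot u|+\mu+\mu')|\Delta|^2+c|\Delta||f-f'|.
\]
Gr\"onwall's inequality yields \eqref{e3.3}.
\end{proof}

We can now define the two cases of the main theorem.

\begin{definition}
The constraint has the \emph{sensitivity property} (S) if there is a norm $\|\cdot\|_*$ on $\R^n$ such that any two solutions of \eqref{e3.2}, with inputs $f$ and $f'$, satisfy
\begin{equation}\label{e3.4}
\|u(t)-u'(t)\|_*\le\|u(0)-u'(0)\|_*+\int_0^t\|f-f'\|_*.
\end{equation}
\end{definition}

\begin{definition}
The constraint has the \emph{feedback property} (F) if there is $\rho>0$ for which the following holds. Let $b>0$, let $\mathcal Q$ be a compact metric space, and let $g:I\times\Omega\times\mathcal Q\to\R^n$ and $k:I\times\mathcal Q\to\Omega$ be continuous. Suppose that, for all $t\in I$ and $q,q'\in\mathcal Q$,
\begin{equation}\label{e3.5}
|k(t,q)-k(t,q')|\le\rho,\qquad\text{and}\qquad g(t,\cdot,q)=g(t,\cdot,q')\ \Longrightarrow\ k(t,q)=k(t,q').
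\end{equation}
Then for every $\varepsilon>0$ there is $w\in C_c^\infty((0,b),\R^n)$ such that, for every $q\in\mathcal Q$, every solution of
\[
\dot u\in-N_{C(u)}(u)+g(t,u,q)+w(t),\qquad u(0)\in\Omega,
\]
satisfies $\int_0^b|u(t)-k(t,q)|\,dt\le\varepsilon$.
\end{definition}

\subsection{The Evolution Inclusion}

\begin{lemma}\label{l3.3}
Under the standing assumptions, the following hold.
\begin{enumerate}[{\rm (i)}]
\item There is a compact set $\mathcal X\subset C(I,E)$ containing every solution $x$ of the first line of \eqref{e1.1}, for all $\zeta\in\mathcal P$ and $u\in C(I,\Omega)$.
\item Let $\bar f\in L^\infty(I,E)$. Problem~\ref{p1}, and Problem~\ref{p2} with a continuous $\Omega$-valued law $\kappa$, each have a solution whose selection of $F$ is
$f(t)=\proj_{F(t,x(t),u(t),\zeta)}\bar f(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\Omega$ is bounded, Gr\"onwall's inequality bounds all solutions and their selections uniformly. If $\zeta_j\to\zeta$, then $T_{\zeta_j}(\cdot)x_0(\zeta_j)\to T_\zeta(\cdot)x_0(\zeta)$ uniformly and $\int_0^b\|T_{\zeta_j}-T_\zeta\|\to0$. Relative compactness now follows from Lemma~\ref{l2.3} and the compactness of $\mathcal P$.

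(ii) In both problems $u$ is a continuous function of $x\in C(I,E)$ with values in $C(I,\Omega)$. For Problem~\ref{p1} this follows from \eqref{e3.3} and $H(G)$, by Picard iteration and Gr\"onwall's inequality. The indicated $f$ is measurable. It depends continuously on $x$ in $L^1(I,E)$, since projections are continuous under Hausdorff convergence of bounded convex sets. By linear growth, the variation-of-constants map sends $\{x\mid\|x(t)\|_E\le Re^{Rt}\text{ on }I\}$ into itself for large $R$. It is compact by Lemma~\ref{l2.3}, and Schauder's theorem applies.
\end{proof}

\section{Sensitivity Analysis and Oblique Projections}\label{s4}

Assume $H(C)$. The linearized effect of contact at $z(a)$ is the projection
\[
\Pi_av:=v-\ip{\nu(a)}va.
\]
Let $\mathfrak G$ be the semigroup generated by these matrices and the identity. We will show that its boundedness decides between (S) and (F).

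For distinct $y,y'\in\R^n$, write
\[
y\succ y'\qquad\text{if}\qquad\ip{\nu(a)}{y'}>0,\quad\text{where }a:=\frac{y-y'}{|y-y'|}.
\]
This means that a flat wall can push a point from $y$ to $y'$ without reaching the origin. In that case $y'$ lies on the segment $[y,\Pi_ay]$. The relation is open and invariant under positive dilations. We write $y\gg y'$ if there is a finite chain $y\succ\dots\succ y'$.

\begin{lemma}\label{l4.1}
If $\mathfrak G$ is unbounded, then $y\gg y'$ for all nonzero $y,y'\in\R^n$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: Chains that always exist.}
Clearly $ty\succ y$ for $t>1$ and $y\ne0$. With $L:=6\nu_*$, we also have
\begin{equation}\label{e4.1}
(1+L\varepsilon)y\succ y'\qquad\text{if } y'\ne0,\quad|y-y'|\le\varepsilon|y'|,\quad0<\varepsilon\le1/L.
\end{equation}
Indeed, the difference of the two vectors is $L\varepsilon y'+v$ with $|v|\le2\varepsilon|y'|$. Its direction $a$ is within $4/L$ of $y'/|y'|$, so $\ip{\nu(a)}{y'}\ge(1-4\nu_*/L)|y'|>0$. Applying \eqref{e4.1} along a great circle gives a constant $L_0$ such that $y\gg y'$ whenever $|y|\ge L_0|y'|>0$.

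Suppose that some chain $y\gg y'$ has $|y'|\ge2L_0|y|$. Then $y\gg2y$, and hence $2^{-j}y\gg2^jy$ for every $j\ge1$. The conclusion of the lemma follows by taking $j$ large. It remains to show that $\mathfrak G$ is bounded if there is no such chain.

\medskip\noindent\textbf{Step 2: An even Lyapunov function.}
If there is no such chain, then $\gamma(y):=\sup\{|y'|\mid y\gg y'\}$, with $\gamma(0):=0$, satisfies $|y|\le\gamma(y)\le2L_0|y|$. This function is positively homogeneous and does not increase along chains. By \eqref{e4.1}, it is locally Lipschitz away from $0$. At points of differentiability,
\begin{equation}\label{e4.2}
\ip{\nu(a)}y>0\quad\Longrightarrow\quad\ip{\nabla\gamma(y)}a\ge0.
\end{equation}
Fix a countable dense subset of $\Sp$. For almost every $y$, the function $\gamma$ is differentiable at $\pm y$, and $\ip{\nu(a)}y\neq0$ for all $a$ in this subset. By \eqref{e4.2}, no direction then has a negative inner product with both $\nabla\gamma(y)$ and $\nabla\gamma(-y)$. These nonzero vectors are therefore oppositely directed, and Euler's identity gives
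\[
\frac{\nabla\gamma(y)}{\gamma(y)}+\frac{\nabla\gamma(-y)}{\gamma(-y)}=0.
\]
Thus $\log\gamma(y)-\log\gamma(-y)$ is constant on the connected set $\R^n\setminus\{0\}$. Being odd, it vanishes.

If $\ip{\nu(a)}y\ge0$, continuity gives $\gamma(\Pi_ay)\le\gamma(y)$. Since $\gamma$ is even, this inequality holds for all $y$. Hence $\mathfrak G$ is bounded.
\end{proof}

\begin{theorem}\label{t4.1}
Assume $H(C)$ and let $\mathfrak G$ be bounded. Then $\Omega$ is convex and {\rm(S)} holds. If $n\ge3$, there is a symmetric positive definite matrix $S$ such that
\begin{equation}\label{e4.3}
N_{C(u)}(u)=S^{-1}N_\Omega(u)\qquad\text{for all }u\in\Omega.
\end{equation}
\end{theorem}

\begin{proof}
Put $\|y\|_*:=\sup_{M\in\mathfrak G}|My|$. Every $\Pi_a$ has norm one for this norm.

\medskip\noindent\textbf{Step 1: Signs of subgradients.}
Let $y\ne0$. Since $\Pi_a(y+sa)=\Pi_ay$, the convex function $s\mapsto\|y+sa\|_*$ is minimal at $s=-\ip{\nu(a)}y$. If $\ip{\nu(a)}y>0$, every subgradient $\xi$ of the norm at $y$ therefore satisfies $\ip\xi a\ge0$. The same holds for nearby $a$, and $\xi\ne0$, so the inequality is strict. The negative case is analogous. We obtain:
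\begin{enumerate}[{\rm (a)}]
\item if $\ip{\nu(a)}y\ne0$, then $\ip\xi a$ has the same sign for every subgradient $\xi$ at $y$;
\item if $\ip{\nu(a)}y=0$, then $\ip\xi a=0$ for some subgradient $\xi$ at $y$.
\end{enumerate}

\medskip\noindent\textbf{Step 2: Convexity.}
Suppose that $\nu(a)$ and $\nu(a')$ have the same direction. Then $a'\ne-a$. Let $a''$ lie on the shorter arc between $a$ and $a'$. At every point $y$ where the norm is differentiable, (a) and (b) show that $\ip{\nu(a'')}y$ has the sign of $\ip{\nu(a)}y$. Thus the direction of $\nu$ is constant on the arc.

Given $a$, choose $a'$ so that $z(a')$ maximizes $\ip{\nu(a)}{\cdot}$ over $\Omega$. The preceding observation applies, so $\ip{\nu(a)}{z(\cdot)}$ has zero derivative along the arc. Hence
\begin{equation}\label{e4.4}
\ip{\nu(a)}{z(a)-v}\ge0\qquad(a\in\Sp,\ v\in\Omega).
\end{equation}
A closed set with nonempty interior that is supported at each boundary point is convex.

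Every linear hyperplane is the range of some $\Pi_a$. For $n\ge3$, Lemma~\ref{l2.2} gives $\|y\|_*^2=\ip{Sy}y$ with $S$ symmetric and positive definite. Each $\Pi_a$ is then orthogonal for this inner product. Thus $\nu(a)$ is a positive multiple of $Sa$, which proves \eqref{e4.3}.

\medskip\noindent\textbf{Step 3: The estimate.}
Let $\Delta:=u-u'$. For almost every $t$, the chain rule gives $\frac d{dt}\|\Delta\|_*=\ip\xi{\dot\Delta}$ for every subgradient $\xi$ at $\Delta(t)$. To prove \eqref{e3.4}, it suffices to find one such $\xi$ with
\[
\ip\xi a\ge0\ \text{ if }u=z(a),\qquad\ip\xi{a'}\le0\ \text{ if }u'=z(a').
\]
If $\Delta=0$, take $\xi=0$. Otherwise, (a), (b), and \eqref{e4.4} provide $\xi$, except possibly when both points are on the boundary, $\ip{\nu(a)}\Delta=\ip{\nu(a')}\Delta=0$, and the norm is not differentiable at $\Delta$.

In this remaining case $n=2$. Both $u$ and $u'$ maximize $\ip{\nu(a)}{\cdot}$, so $\nu$ has constant direction on the arc from $a$ to $a'$. The vector $\xi_0:=\chi(u,a)-\chi(u,a')$ satisfies $\ip{\xi_0}a\ge0\ge\ip{\xi_0}{a'}$. It is therefore orthogonal to some $a''$ on the arc. Also $|\xi_0-\Delta|\le\lambda|\Delta|$, so $\ip{\xi_0}\Delta>0$. By (b), there is a subgradient $\xi\perp a''$, and $\ip\xi\Delta=\|\Delta\|_*>0$. In the plane, $\xi$ must be a positive multiple of $\xi_0$, so it has the required signs.
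\end{proof}

\begin{proposition}\label{p4.1}
Let $C(u)=K+Pu$ satisfy $H(C)$, where $P$ is a matrix. Then $\mathfrak G$ is bounded if and only if $P=P^\top$.
\end{proposition}

\begin{proof}
With $Q:=\mathrm{Id}-P$, we have $\Pi_av=v-\ip{Qv}aa/\ip{Qa}a$. If $Q$ is symmetric, these projections are orthogonal for the inner product $\ip{Q\,\cdot}{\cdot}$.

Otherwise choose $e_1,e_2$, orthonormal for $(Q+Q^\top)/2$, with $\beta:=\ip{Qe_1}{e_2}\ne0$. Put $e(\phi):=\cos\phi\,e_1+\sin\phi\,e_2$. For a unit vector $a$ in their span with $\ip{Qe(\phi')}a=0$,
\[
\Pi_ae(\phi)=\ip{Qe(\phi')}{e(\phi)}\,e(\phi')=\bigl(\cos(\phi-\phi')+\beta\sin(\phi-\phi')\bigr)e(\phi').
\]
When $\phi-\phi'=\arctan\beta$, the factor equals $\sqrt{1+\beta^2}>1$. Repeating this step gives unbounded products.
\end{proof}

\section{Open-Loop Imitation of Feedback}\label{s5}

We continue to assume $H(C)$. Translate coordinates so that $0\in\inte\Omega$, and fix $e\in\Sp$.

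The control will repeat a short cycle. It first gathers all possible states near $0$ and lets the drift separate the scenarios slightly. Contacts with the boundary turn these displacements into a code stored on the line $\R e$. The code is then enlarged to a fixed scale, and the resulting curve is deformed until it passes through the required feedback values.

\subsection{Elementary Moves}

A \emph{move} is the map $\Omega\to\Omega$ from initial to final states of \eqref{e3.2}, generated by a piecewise constant input on a finite interval. Moves are Lipschitz and closed under composition.

Compressing the input in time, with the corresponding increase of amplitude, changes neither the move nor the $L^1$ norm of the input. Hence \eqref{e3.3} gives the following \emph{execution principle}. Given a move, a bound on the drift, and a tolerance, on every sufficiently short interval there is a smooth compactly supported control that performs the move within that tolerance, for all initial states and all drifts obeying the bound.

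An interior point can be joined to $0$ by a polygonal path in $\inte\Omega$. Following this path gives moves that translate a neighborhood of $0$ to that point and back. The size of the neighborhood is uniform for points in a compact subset of $\inte\Omega$.

\begin{lemma}\label{l5.1}
There are $r_0,r_1,c_0>0$, with $2r_0\B\subset\Omega$, for which the following hold.
\begin{enumerate}[{\rm (i)}]
\item For each $a\in\Sp$ there are a move $\sigma_a$ and smooth maps $\omega_a:r_0\B\to\R$, $\widetilde\sigma_a:r_0\B\to\R^n$ such that, on $r_0\B$,
\[
\sigma_a(v)=v\ \text{ if }\omega_a(v)\le0,\qquad\sigma_a(v)=\widetilde\sigma_a(v)\ \text{ if }\omega_a(v)\ge0.
\]
Both smooth maps vanish at $0$, their $C^2$ norms are bounded uniformly in $a$, and $\nabla\omega_a(0)=\nu(a)$, $D\widetilde\sigma_a(0)=\Pi_a$. Moreover,
\begin{equation}\label{e5.1}
\sigma_a(sa)=0\ \ (0\le s\le r_0),\qquad\sigma_a(v)=v\ \text{ if }|v|\le r_0,\ \ip{\nu(a)}v\le-c_0|v|^2.
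\end{equation}
\item If $Y\subset\Omega$, $\diam Y\le r_1$, and $y_0\in Y$, then some move sends $y-y_0$ to $y$ for every $y\in Y$.
\item For every $\varepsilon>0$, some move sends $\Omega$ into $\varepsilon\B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The direction $a$ is uniformly transversal to $\partial\Omega$ at $z(a)$. On a ball whose radius is independent of $a$, the condition $z(a)+v-\omega_a(v)a\in\partial\Omega$ therefore defines a smooth function $\omega_a$ with $\omega_a(0)=0$. It satisfies $\omega_a(v+sa)=\omega_a(v)+s$ and $\nabla\omega_a(0)=\nu(a)$, and $z(a)+v\in\Omega$ exactly when $\omega_a(v)\le0$.

Fix a small $s_0>0$. The move $\sigma_a$ has four stages: translate from $0$ to the interior point $z(a)-s_0a$, apply the input $a$ for time $s_0$, apply $-a$ for time $s_0$, and translate back. Take $r_0$ sufficiently small and $|v|\le r_0$. If $\omega_a(v)\le0$, no reaction occurs. Otherwise the trajectory meets the boundary during the second stage, at $z(a)+v-\omega_a(v)a$. For the remaining time $\omega_a(v)$ it follows the flow $\phi_t$ of the smooth tangent field
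\[
X(u):=a-\ip{\nu(d(u))}a\,d(u),
\]
whose reaction coefficient is positive near $z(a)$. The last two stages are free translations. Thus
\[
\widetilde\sigma_a(v):=\phi_{\omega_a(v)}\bigl(z(a)+v-\omega_a(v)a\bigr)-z(a)
\]
gives the final state, and this formula is smooth for either sign of $\omega_a(v)$. Since $X(z(a))=0$, we have $D\widetilde\sigma_a(0)=\Pi_a$ and $\widetilde\sigma_a(sa)=0$. Taylor's formula for $\omega_a$ completes the proof of \eqref{e5.1}. All bounds are uniform by compactness of $\Sp$.

(ii) Let $r_1\le r_0/2$. If $|y_0-z(a)|\le r_0/2$ for some $a$, translate by $y_0-z(a)$ and use the first two stages of $\sigma_a$. No reaction occurs, since the final points belong to $\Omega$. All other points $y_0$ lie in a fixed compact subset of $\inte\Omega$, so a translation works when $r_1$ is small.

(iii) Apply a constant input $a\in\Sp$. The function $V(u):=h(u,a)-\ip au$ is nonnegative on $\Omega$ and vanishes only at $z(a)$. We have $\dot u=a-\mu d(u)$ and $\ip{\mathsf n(u,\mu d(u))}{\dot u}=0$ almost everywhere. By \eqref{e3.1},
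\[
\frac d{dt}V(u)=-\ip{\mathsf n(u,a)-\mathsf n(u,\mu d(u))}{\dot u}\le-(1-\lambda)|\dot u|^2.
\]
On each set $\{V\ge\delta\}$ with $\delta>0$, the quantity $\dist(a,N_{C(u)}(u))\le|\dot u|$ has a positive lower bound. Hence all trajectories converge uniformly to $z(a)$. The last two stages of $\sigma_a$ then bring them near $0$.
\end{proof}

\subsection{Computation at Small Scales}

Put $\pi_a(v):=v-\max\{\ip{\nu(a)}v,0\}\,a$. A \emph{flat word} is a finite composition $\Sigma$ of maps $\pi_a$ and translations. If $\Sigma$ is a flat word and $c>0$, then so is $v\mapsto c\Sigma(v/c)$. On any bounded set, $\Pi_av=\pi_a(v+Ra)$ for large $R$. Thus every element of $\mathfrak G$ agrees with a flat word on any given bounded set.

Let $\Sigma^\tau$ be the move obtained by replacing each $\pi_a$ with $\sigma_a$ and multiplying each translation vector by $\tau$. Lemma~\ref{l5.1}(i) gives $\sigma_a(v)=\pi_a(v)+O(|v|^2)$. Therefore
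\begin{equation}\label{e5.2}
\tau^{-1}\Sigma^\tau(\tau v)\to\Sigma(v)\qquad\text{as }\tau\downarrow0,\text{ uniformly on bounded sets.}
\end{equation}

\begin{lemma}\label{l5.2}
Let $p\in\R^n\setminus\{0\}$.
\begin{enumerate}[{\rm (i)}]
\item There is $c>0$ such that $c\,ep^\top\in\mathfrak G$.
\item Let $J_1,\dots,J_N$ be disjoint compact intervals, let $t_1,\dots,t_N\in\R$, and let $D\subset\R^n$ be bounded. There are a flat word $\Sigma$ and $c>0$ such that $\Sigma(v)=c\,t_ie$ whenever $v\in D$ and $\ip pv\in J_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $e',e''\in\Sp$ with $|e'-e''|<1/(1+\nu_*)$, and take a plane through $0$ containing them. The function $a\mapsto\ip{\nu(a)}{e''}$ equals $\pm1$ at $\pm e''$, so it vanishes at some unit vector $a$ of this plane. Then $\Pi_a$ projects the plane onto $\R e''$, and $|\Pi_ae'-e''|<1$. Hence $\Pi_ae'$ is a positive multiple of $e''$. By iteration, any nonzero vector is sent to a positive multiple of $e$ by some element of $\mathfrak G$.

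Now set $Z_0:=p^\perp$. Successively choose unit vectors $a_j\in Z_{j-1}$ and put $Z_j:=\Pi_{a_j}Z_{j-1}\subset Z_{j-1}$. The dimension falls by one at each step. The product $\Pi_{a_{n-1}}\cdots\Pi_{a_1}$ annihilates $p^\perp$ and preserves $\ip p\cdot$. It thus equals $vp^\top$ for some $v\ne0$, and the previous paragraph gives (i).

(ii) Call a continuous function $\phi:\R\to\R$ realizable if, on each bounded interval, $\Sigma(se)=c\phi(s)e$ for some flat word $\Sigma$ and some $c>0$. Translations are realizable, and so are compositions of realizable functions.

Choose $a$ not parallel to $e$ with $\ip{\nu(a)}e>0$. Then $\pi_a(se)$ equals $se$ for $s\le0$ and $s\Pi_ae$ for $s\ge0$, and the vectors $e,\Pi_ae$ are independent. Given $\beta\in\R$, apply (i) to a vector $p'$ with $\ip{p'}e=1$ and $\ip{p'}{\Pi_ae}=\beta$. This realizes $s\mapsto\min\{s,0\}+\beta\max\{s,0\}$. We may therefore keep everything to the left of a chosen point fixed and prescribe any slope to its right.

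Translate the intervals so that they lie to the right of all the $t_i$. Collapse the rightmost interval to its left endpoint by using slope zero. Next choose a break point just to the left of that endpoint, and a slope that sends the endpoint to its target. Repeat with the remaining intervals. Points already placed are never moved again. We obtain a realizable $\phi$ equal to $t_i$ on $J_i$. Composing with the map in (i) proves (ii).
\end{proof}

\subsection{Amplification and Placement}

The next two lemmas use the unboundedness of $\mathfrak G$. The first is a variant of Koenigs linearization.

\begin{lemma}\label{l5.3}
Let $\mathfrak G$ be unbounded. For every sufficiently small $r>0$ there are moves $R_i$, numbers $\tau_i\downarrow0$, and a continuous map $\Psi:2\B\to\Omega$ such that
\[
R_i(\tau_iv)\to\Psi(v)\ \text{ uniformly on }2\B,\qquad\Psi(0)=0,\qquad r/2\le|\Psi(e)|\le2r.
\]
\end{lemma}

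\begin{proof}
Every chain starting at $e$ stays in the convex hull of $\mathfrak Ge$. By Lemma~\ref{l4.1}, this orbit is unbounded. Apply Lemma~\ref{l5.2}(i) to the vectors of a basis, and compose one of the resulting matrices with an $M\in\mathfrak G$ for which $|Me|$ is large. This gives $ep^\top\in\mathfrak G$ with $|\ip pe|>1$. Its square is $\Lambda\Pi_*$, where $\Lambda>1$, $\Pi_*^2=\Pi_*$, and $\Pi_*e=e$.

Let $D:=(2\|\Pi_*\|+2)\B$. Represent $\Lambda\Pi_*$ on $D$ by a flat word $\Sigma$ with factors $v\mapsto\pi_a(v+Ra)$. Choose $R>0$ so large that every argument $v+Ra$ that occurs satisfies $\ip{\nu(a)}{v+Ra}\ge1$. For small $\tau$, the move $\Sigma^\tau$ then uses only the smooth branches $\widetilde\sigma_a$ on $\tau D$. By Lemma~\ref{l5.1}(i), the map $\Theta_\tau(v):=(\Lambda\tau)^{-1}\Sigma^\tau(\tau v)$ satisfies
\[
\Theta_\tau(0)=0,\qquad\|D\Theta_\tau-\Pi_*\|\le c\tau\quad\text{on }D.
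\]
Set $\tau_i:=r\Lambda^{-i}$ and $R_i:=\Sigma^{\tau_1}\circ\dots\circ\Sigma^{\tau_i}$. Then $R_i(\tau_iv)=r\,\Theta_{\tau_1}\circ\dots\circ\Theta_{\tau_i}(v)$. Since $\Pi_*$ is a projection, expansion of a nonempty product gives
\[
\Bigl\|\prod_j(\Pi_*+M_j)-\Pi_*\Bigr\|\le\|\Pi_*\|\Bigl(\exp\Bigl(\|\Pi_*\|\sum_j\|M_j\|\Bigr)-1\Bigr).
\]
Moreover, $\sum_{j\ge1}\tau_j=r/(\Lambda-1)$. For small $r$, induction shows that all partial compositions map $2\B$ into $D$ and have derivatives within $1/2$ of $\Pi_*$. Thus the maps $v\mapsto R_i(\tau_iv)$ are equi-Lipschitz, vanish at $0$, and send $e$ to within $r/2$ of $re$. The Arzel\`a--Ascoli theorem gives the required subsequence.
\end{proof}

The point of the next lemma is that $\rho$ does not depend on the number of targets.

\begin{lemma}\label{l5.4}
Let $\mathfrak G$ be unbounded. One can choose $r$ in Lemma~\ref{l5.3} and $\rho>0$ so that, for every finite set $Y\subset\Omega$ with $\diam Y\le\rho$, some move $W$ satisfies
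\[
Y\subset\{W(\Psi(se))\mid0\le s\le1\}.
\]
\end{lemma}

\begin{proof}
For $|y|\le r_0/2$, let $\sigma_{a,y}$ be the move that translates by $-y$, applies $\sigma_a$, and translates by $y$. We call it a push. By \eqref{e5.1}, it sends $y+sa$ to $y$ for $0\le s\le r_0$, and it fixes every $v\in(r_0/2)\B$ with
\begin{equation}\label{e5.3}
\ip{\nu(a)}{y-v}\ge c_0|y-v|^2.
\end{equation}

\medskip\noindent\textbf{Step 1: Moving one point around a protected ball.}
Let $\mathcal A:=\{y\mid1/2\le|y|\le2\}$. By Lemma~\ref{l4.1}, any two points of $\mathcal A$ are joined by a chain $y_0\succ\dots\succ y_l$. Let $a_j$ be the direction of $y_{j-1}-y_j$. Chains persist under small changes of their endpoints, and $\mathcal A\times\mathcal A$ is compact. Hence there is $\theta\in(0,1/(2\nu_*))$, independent of the endpoints, such that the chains can be chosen with
\[
|y_j|\le1/\theta\quad(j\ge0),\qquad\ip{\nu(a_j)}{y_j-v}\ge\theta\quad(j\ge1,\ |v|\le\theta).
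\]
Fix $r\le\min\{\theta r_0/2,\ \theta^3/(4c_0)\}$ small enough for Lemma~\ref{l5.3}. For $0<s\le r$, the pushes $\sigma_{a_j,sy_j}$ satisfy \eqref{e5.3} on $\theta s\B$, because $\theta s\ge c_0(2s/\theta)^2$. Thus any point of $s\mathcal A$ can be carried to any other by pushes that fix $\theta s\B$ pointwise. Its positions between pushes lie in $(s/\theta)\B$.

\medskip\noindent\textbf{Step 2: Protecting a distant point.}
Suppose that a marked point lies in $r\mathcal A$ and that we wish to perform $\sigma_{a,y}$ with $|y|\le\theta r$. Use Step~1 at scale $r$ to carry the marked point to $-ra$. This fixes $\theta r\B$. The intended push then fixes the marked point, since
\[
\ip{\nu(a)}{y+ra}\ge r/2\ge4c_0r^2\ge c_0|y+ra|^2.
\]
We can therefore perform any such push on $\theta r\B$ while keeping the marked point in $r\mathcal A$.

\medskip\noindent\textbf{Step 3: Placing the targets.}
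Put $r':=\theta^2r$ and $\rho:=\min\{\theta r',\,1/(2c_0),\,r_1\}$. By Lemma~\ref{l5.1}(ii), it suffices to treat targets $y_1,\dots,y_N\in\rho\B$, which we order by increasing norm. Start with the curve $s\mapsto\Psi(se)$ and mark its endpoint $\Psi(e)\in r\mathcal A$. The initial point of the curve will stay at $0$, so we may assume that all targets are nonzero.

Suppose that the current curve runs from $0$ to $r\mathcal A$ and contains $y_1,\dots,y_{i-1}$. By continuity it contains a point of norm $r'$. Choose $a$ so that $\nu(a)$ has the direction of $y_i$. By Step~1 at scale $r'$, carry this point to $y_i+r'a\in r'\mathcal A$ while fixing $\rho\B$. Then send it to $y_i$ by $\sigma_{a,y_i}$. This last push fixes $0$ and the earlier targets, because $|v|\le|y_i|$ implies
\[
\ip{\nu(a)}{y_i-v}\ge\frac{|\nu(a)|}{2|y_i|}|y_i-v|^2\ge c_0|y_i-v|^2.
\]
The base points of all these pushes, and the positions of the transported point, lie in $\theta r\B$. By Step~2 we can keep the marked point in $r\mathcal A$ throughout. Since moves are continuous on all of $\Omega$, the image is again a curve from $0$ to $r\mathcal A$. This completes the induction.
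\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{t5.1}
Assume $H(C)$ and let $\mathfrak G$ be unbounded. Then {\rm(F)} holds with the number $\rho$ of Lemma~\ref{l5.4}.
\end{theorem}

\begin{proof}
Let $g,k$ satisfy \eqref{e3.5}, and fix $\varepsilon\in(0,1)$.

\medskip\noindent\textbf{Step 1: Finitely many readings suffice.}
The set of triples $(t,q,q')$ with $|k(t,q)-k(t,q')|\ge\varepsilon$ is compact. For each such triple, the fields $g(t,\cdot,q)$ and $g(t,\cdot,q')$ differ at an interior point of $\Omega$. Vectors $p$ with $\ip pe=1$ span $\R^n$. A finite covering therefore gives $\delta>0$ and \emph{readings}
\[
\eta_j(t,q):=\ip{p_j}{g(t,v_j,q)},\qquad v_j\in\inte\Omega,\quad\ip{p_j}e=1,\quad j=1,\dots,m,
\]
such that
\begin{equation}\label{e5.4}
\max_j|\eta_j(t,q)-\eta_j(t,q')|\le\delta\quad\Longrightarrow\quad|k(t,q)-k(t,q')|<\varepsilon.
\end{equation}
Let $M>0$ bound the absolute values of all readings.

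\medskip\noindent\textbf{Step 2: One cycle.}
Fix $t_0\in[0,b)$ and a finite family $\mathcal I$ of disjoint compact subintervals of $[-M,M]$, each of length at most $\delta$. Call $q$ \emph{good} if each $\eta_j(t_0,q)$ lies in a member of $\mathcal I$. The list of these $m$ intervals is the \emph{signature} of $q$. We claim that one smooth compactly supported control, on an arbitrarily short interval starting at $t_0$, carries every initial state to within $2\varepsilon$ of $k(t_0,q)$ for every good $q$.

Choose one representative of each signature that occurs, and let $Y$ be the set of their values $k(t_0,\cdot)$. Then $\diam Y\le\rho$. By Lemma~\ref{l5.4} and \eqref{e5.4}, there are a move $W$ and numbers $s_m(q)\in[0,1]$, depending only on the signature, such that
\begin{equation}\label{e5.5}
|W(\Psi(s_m(q)e))-k(t_0,q)|<\varepsilon.
\end{equation}
Put $s_0:=0$. For $0<j<m$, number the possible first $j$ entries of a signature by distinct integers, and let $s_j(q)$ be the number belonging to $q$.

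Let $\tau>0$ be small. By the execution principle, we perform each move below in time at most $\tau^2$ and with error at most $\tau^2$. We show that after stage $j$ the state can be made equal to
\begin{equation}\label{e5.6}
\beta_j\tau\,s_j(q)\,e+o(\tau),
\end{equation}
where $\beta_j>0$ is independent of $\tau$. The remainder is uniform over good $q$ and all solutions.

Stage $0$ is Lemma~\ref{l5.1}(iii) with accuracy $\tau^2$, and $\beta_0:=1$. At stage $j\ge1$, translate to $v_j$, wait with $w=0$ for time $\beta_{j-1}\tau/(3M)$, and translate back. No contact occurs during the wait, and the total elapsed time is $O(\tau)$. By uniform continuity of $g$, the state is now $\beta_{j-1}\tau\,v(q)+o(\tau)$, where
\[
v(q):=s_{j-1}(q)e+\frac{g(t_0,v_j,q)}{3M},\qquad\ip{p_j}{v(q)}=s_{j-1}(q)+\frac{\eta_j(t_0,q)}{3M}.
\]
The intervals $s+J/(3M)$, with $s\in\mathbb Z$ and $J\in\mathcal I$, are pairwise disjoint. Only finitely many occur, and the one containing $\ip{p_j}{v(q)}$ determines $s_j(q)$. Lemma~\ref{l5.2}(ii) gives a flat word $\Sigma$ and $c>0$, both independent of $\tau$, with $\Sigma(v(q))=c\,s_j(q)e$ for all good $q$. Perform $\Sigma^{\beta_{j-1}\tau}$. By \eqref{e5.2} and the Lipschitz continuity of $\Sigma$, we obtain \eqref{e5.6} with $\beta_j:=c\beta_{j-1}$.

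Finally, take $\tau:=\tau_i/\beta_m$, with $\tau_i$ from Lemma~\ref{l5.3}, and perform $W\circ R_i$. As $i\to\infty$, the duration tends to zero and the final state converges uniformly to $W(\Psi(s_m(q)e))$. The claim follows from \eqref{e5.5}.

\medskip\noindent\textbf{Step 3: Every scenario is good most of the time.}
Choose an integer $N\ge m/\varepsilon$. For $l=0,\dots,N-1$, let $\mathcal I_l$ consist of the components of
\[
\bigl\{s\in[-M,M]\ \big|\ \dist(s,\delta\mathbb Z+l\delta/N)\ge\delta/(4N)\bigr\}.
\]
The parts of $[-M,M]$ omitted for different $l$ are at distance at least $\delta/(2N)$ from one another.

Divide $I$ into equal blocks so short that, within a block and for every $q$, each reading varies by less than $\delta/(2N)$, the target $k$ varies by at most $\varepsilon$, and a solution with $w=0$ moves by at most $\varepsilon$. Divide each block into $N$ equal cycles. At the start of cycle $l$, apply Step~2 with $\mathcal I_l$, using at most the fraction $\varepsilon$ of that cycle. Set $w=0$ for the rest of the cycle.

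Fix $q$. Each reading falls in an omitted part at the start of at most one cycle per block. Thus $q$ is good in all but at most $m$ of the $N$ cycles. In a good cycle, $|u(t)-k(t,q)|\le4\varepsilon$ once the control has stopped. Consequently,
\[
\int_0^b|u(t)-k(t,q)|\,dt\le b\,\varepsilon\,(4+2\diam\Omega).
\]
Since $\varepsilon$ was arbitrary, (F) follows.
\end{proof}

\begin{theorem}\label{t5.2}
Let $n\ge2$ and assume $H(C)$.
\begin{enumerate}[{\rm (i)}]
\item Exactly one of the properties {\rm(S)} and {\rm(F)} holds. Property {\rm(S)} holds if and only if $\mathfrak G$ is bounded.
\item For $n\ge3$, property {\rm(S)} holds if and only if $\Omega$ is convex and \eqref{e4.3} holds for some symmetric positive definite matrix $S$.
\item If $C(u)=K+Pu$ for a matrix $P$, then {\rm(F)} holds if and only if $P\ne P^\top$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems~\ref{t4.1} and~\ref{t5.1}, part (i) only requires us to show that (S) excludes (F). Under (S), solutions with a common initial state satisfy
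\begin{equation}\label{e5.7}
|u(t)-u'(t)|\le c_*\int_0^t|f-f'|
\end{equation}
for a constant $c_*$. Given $\rho>0$, take two scenarios with constant drifts $0$ and $\delta e$, and constant targets $k,k'\in\Omega$ with $0<|k-k'|\le\rho$. If $0<c_*b\delta\le|k-k'|/2$, the two $L^1$ errors have sum at least $b|k-k'|/2$ for every $w$. Thus (F) fails.

Necessity in (ii) follows from (i) and Theorem~\ref{t4.1}. Sufficiency follows because $S^{-1}N_\Omega$ is monotone for the inner product $\ip{S\,\cdot}\cdot$. Part (iii) follows from (i) and Proposition~\ref{p4.1}.
\end{proof}

\section{Robust Control, Hurwicz Compromise, and Minimax Equality}\label{s6}

We now impose all standing assumptions and suppose that (F) holds.

\begin{definition}
A law $\kappa:I\times E\times\mathcal P\to\Omega$ is \emph{admissible} if it is continuous, is uniformly Lipschitz in $x$, and satisfies, for all arguments,
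\[
|\kappa(t,x,\zeta)-\kappa(t,x',\zeta')|\le\rho,
\]
with $\kappa(t,x,\zeta)=\kappa(t,x',\zeta')$ whenever $G(t,x,\cdot,\zeta)=G(t,x',\cdot,\zeta')$ on $\Omega$.
\end{definition}

For instance, if $G=Lx+G_0(t,u)$ with $L$ bounded and linear, every Lipschitz output feedback $\kappa_0(t,Lx)\in\Omega$ with oscillation at most $\rho$ at each time is admissible. There is no bound on its gain.

\begin{theorem}\label{t6.1}
Assume $H(C)$, $H(A)$, $H(F)$, $H(G)$, $H(0)$, and {\rm(F)}. For every admissible $\kappa$ there are controls $w_j\in C_c^\infty((0,b),\R^n)$ such that
\begin{equation}\label{e6.1}
\sup_{\zeta\in\mathcal P}d_{\mathcal H}\bigl(\mathcal S_\zeta(w_j),\mathcal S_\zeta(\kappa)\bigr)\to0,
\end{equation}
where distances are taken in $C(I,E)\times L^1(I,\R^n)$. Moreover, $m_\zeta(w_j)\to m_\zeta(\kappa)$ uniformly in $\zeta$, and
\[
\inf_w\mathcal H_\alpha(w)\le\mathcal H_\alpha(\kappa)\quad(0\le\alpha\le1),\qquad\inf_w\mathcal F(w)\le\mathcal F(\kappa).
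\]
\end{theorem}

\begin{proof}
We regard the whole trajectory $x$ as part of the scenario. With $\mathcal X$ from Lemma~\ref{l3.3}, apply (F) to
\[
\mathcal Q:=\mathcal X\times\mathcal P,\qquad g(t,v,(x,\zeta)):=G(t,x(t),v,\zeta),\qquad k(t,(x,\zeta)):=\kappa(t,x(t),\zeta).
\]
For each $\varepsilon>0$ we obtain a control $w$ such that
\begin{equation}\label{e6.2}
\int_0^b|u(t)-\kappa(t,x(t),\zeta)|\,dt\le\varepsilon\qquad\text{for all }\zeta\in\mathcal P,\ (x,u)\in\mathcal S_\zeta(w).
\end{equation}
Take a solution of either problem, and apply Lemma~\ref{l3.3}(ii) to its selection to obtain a solution of the other. In both cases we get $(x,u)\in\mathcal S_\zeta(w)$ and $(\bar x,\bar u)\in\mathcal S_\zeta(\kappa)$ whose selections satisfy
\[
\|f-\bar f\|_E\le c\bigl(\|x-\bar x\|_E+|u-\bar u|\bigr),\qquad|u-\bar u|\le|u-\kappa(t,x,\zeta)|+c\|x-\bar x\|_E.
\]
By \eqref{e6.2} and Gr\"onwall's inequality, $\|x-\bar x\|_{C(I,E)}+\|u-\bar u\|_{L^1}\le c\varepsilon$, with $c$ independent of $w$ and $\zeta$. This proves \eqref{e6.1}.

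All arguments of $\ell$ and $\varphi$ lie in fixed compact sets. Hence $\mathcal J$ is uniformly continuous on $\mathcal X\times L^1(I,\Omega)\times\mathcal P$, and the remaining assertions follow from \eqref{e6.1}.
\end{proof}

Let $V(\zeta)$ be the infimum of $\mathcal J(x,u,\zeta)$ over all $u\in C(I,\Omega)$ and all corresponding solutions $x$ of the first line of \eqref{e1.1}. This is the value for a controller who knows $\zeta$ and sets $u$ directly. We call an input $u$ optimal for $\zeta$ if the infimum over the corresponding $x$ equals $V(\zeta)$.

\begin{theorem}\label{t6.2}
Under the assumptions of Theorem~\ref{t6.1}, suppose that:
\begin{enumerate}[{\rm (a)}]
\item $G(t,x,\cdot,\zeta)=G(t,x',\cdot,\zeta')$ on $\Omega$ implies $\zeta=\zeta'$;
\item there is a continuous map $\bar u:I\times\mathcal P\to\Omega$ such that each $\bar u(\cdot,\zeta)$ is optimal for $\zeta$.
\end{enumerate}
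Then there is $\delta>0$ such that every nonempty compact $\mathcal P'\subset\mathcal P$ with $\diam\mathcal P'\le\delta$ satisfies
\[
\inf_w\sup_{\zeta\in\mathcal P'}\bigl(m_\zeta(w)-V(\zeta)\bigr)=0.
\]
In particular, the Hurwicz value over $\mathcal P'$ equals $\alpha\inf_{\mathcal P'}V+(1-\alpha)\sup_{\mathcal P'}V$, and
\begin{equation}\label{e6.3}
\inf_w\sup_{\zeta\in\mathcal P'}m_\zeta(w)=\sup_{\zeta\in\mathcal P'}\inf_wm_\zeta(w).
\end{equation}
\end{theorem}

\begin{proof}
By uniform continuity of $\bar u$ and by (a), the law $\kappa(t,x,\zeta):=\bar u(t,\zeta)$ is admissible on every $\mathcal P'$ of sufficiently small diameter. Theorem~\ref{t6.1} gives $m_\zeta(w_j)\to V(\zeta)$ uniformly on $\mathcal P'$. Since $m_\zeta(w)\ge V(\zeta)$ for every $w$, all assertions follow.
\end{proof}

\begin{remark}\label{r6.1}
The controls above are smooth and vanish at $t=0$. One may therefore append $w$ to the state $x$ and use $\dot w$ as the control. The control then enters only the semilinear equation, as in \cite{DMZ}.
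\end{remark}

\begin{remark}
Property (F) is necessary in Theorem~\ref{t6.2}. Assume (S), and let $\mathcal P$ be a closed ball in $\inte\Omega$ with center $u_0$, used as the common initial state. Take $G:=\zeta/(2c_*b)$, $\ell:=|u-\zeta|$, and $\varphi:=0$. Conditions (a) and (b) hold, and $\inf_wm_\zeta(w)=0$ for each $\zeta$. By \eqref{e5.7}, however, $m_\zeta(w)+m_{\zeta'}(w)\ge b|\zeta-\zeta'|/2$. Thus \eqref{e6.3} fails for every $\mathcal P'$ with more than one point.
\end{remark}

\section{Examples and Illustrations}\label{s7}

\begin{example}[State-Dependent Balls]
The constraint in \cite[Example 6.2]{DMZ} is a unit ball in $\R^3$ with center $\gamma(t)+Pu$, where $P$ is $0.3$ times a cyclic permutation matrix. Subtracting $(\mathrm{Id}-P)^{-1}\gamma(t)$ from $u$ makes the constraint autonomous and adds a known drift. Since $P\ne P^\top$, the resulting constraint has property (F). The experiments in \cite{DMZ} use bounded controls and actuate only two components, so Theorem~\ref{t6.1} does not determine their values.

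For normal cones, the hypomonotonicity hypothesis $H(\widetilde B)$(iv) of \cite{DMZ} implies monotonicity, by scaling the normal vectors. It therefore implies (S). In particular, that hypothesis does not hold for this ball, although it is asserted there. We have not used it.

As a second case, let $n\ge3$ and $C(u)=R(u)\B$, where $R$ is a smooth positive contraction. The reaction is radial, so \eqref{e4.3} says that $\ip{Su}u$ is constant on $\partial\Omega$. Hence (F) holds unless $\Omega$ is an ellipsoid centered at the origin.
\end{example}

\begin{example}[An Unstable Plant with Disturbances]\label{ex7.2}
Let $E=\R^n$, $\|P\|<1$, $b\ge1$, and $r>0$. Consider
\[
\dot x\in x+u+r\B,\qquad\dot u\in-N_{\B+Pu}(u)+x+w(t),\qquad x(0)=\zeta\in r\B,\quad u(0)=0,
\]
with $\mathcal J=|x(b)|$. We claim that
\[
\inf_w\mathcal F(w)=0\ \text{ if }P\ne P^\top\text{ and }r\le r(P),\qquad\inf_w\mathcal F(w)\ge re^b\ \text{ if }P=P^\top,
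\]
where $r(P)>0$ is independent of $b$.

For nonsymmetric $P$, choose $0<\rho'\le\rho/2$ with $\rho'\B\subset\Omega$, and put $r(P):=\rho'/3$. For $0<\varepsilon<r$, the law $\kappa(x):=-\rho'x/\max\{|x|,\varepsilon\}$ is admissible. In closed loop, $\frac d{dt}|x|\le|x|-2r$ whenever $|x|\ge\varepsilon$. Thus $|x|\le r$ throughout and $|x(b)|\le\varepsilon$. Theorem~\ref{t6.1} gives the first claim.

For symmetric $P$, put $|v|_Q^2:=\ip{(\mathrm{Id}-P)v}v$. Compare two solutions with zero disturbance and initial states $\pm re_1$, where $e_1$ is a unit eigenvector for the largest eigenvalue of $\mathrm{Id}-P$. The reaction is monotone for this inner product, so their differences satisfy
\[
\frac d{dt}\bigl(|\Delta x|_Q^2-|\Delta u|_Q^2\bigr)\ge2|\Delta x|_Q^2\ge2\bigl(|\Delta x|_Q^2-|\Delta u|_Q^2\bigr).
\]
Hence $|\Delta x(b)|\ge2re^b$ for every $w$, which gives the second claim.
\end{example}

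\begin{example}[The Amplitude Restriction]
Let $C(u)=\B+Pu$ with $\|P\|\le\lambda$. If $u=z(a)$, $u'\in\Omega$, and $\Delta:=u-u'$, then
\[
\ip a\Delta\ge\tfrac12|(\mathrm{Id}-P)\Delta|^2-\lambda|\Delta|\ge\tfrac12(1-\lambda)^2|\Delta|^2-\lambda|\Delta|.
\]
Reactions therefore cannot increase a distance greater than $2\lambda/(1-\lambda)^2$. Two solutions with a common initial state satisfy $|\Delta(t)|\le2\lambda/(1-\lambda)^2+\int_0^t|f-f'|$. Taking two nearly equal constant drifts shows that, for small $\lambda$, property (F) requires $\rho\le2\lambda/(1-\lambda)^2$. Thus the amplitude restriction cannot be omitted. On the other hand, replacing $\B$ by $R\B$ multiplies the admissible amplitude by $R$.
\end{example}

\section{Conclusion and Outlook}\label{s8}

Under $H(C)$, with unconstrained control of all sweeping components, the results can be summarized in two points.
\begin{enumerate}[{\rm (i)}]
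\item \textbf{The alternative.} A sweeping process either obeys a sensitivity estimate independent of the control, or can imitate every continuous memoryless feedback of its drift up to a fixed amplitude. For $n\ge3$, the second case occurs whenever the state dependence cannot be removed by a change of inner product.
\item \textbf{Robust values.} In the second case, and under the standing assumptions, open-loop controls approach the performance of every admissible feedback for the min--max, Hurwicz, and adversarial criteria.
\end{enumerate}

The following problems are not settled here.
\begin{enumerate}[{\rm (i)}]
\item \textbf{Control cost.} The constructed controls are large and fast. We have no sharp estimate of the effort needed for a given accuracy, or of the largest possible $\rho$.
\item \textbf{Uncertain geometry and partial actuation.} The construction uses exact knowledge of $C$ and translations in all directions.
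\item \textbf{Broader models.} Nonsmooth constraints, infinite-dimensional sweeping variables, and maximal monotone operators other than normal cones require further arguments.
\end{enumerate}

\end{document}
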